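# The number of residual sums of squares needed for consistent model selection in regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a linear regression with $m$ regressors and unknown error variance, a rule of Rao & Wu (1989) identifies the true submodel from $m+1$ residual sums of squares. We determine how far this number can be reduced, in the worst case over the parameters. The rules considered see the responses only through the residual sums of squares of adaptively chosen submodels, and must be consistent under normal errors as $n\to\infty$ with $m$ fixed. The eigenvalues of $X_n'X_n/n$ are bounded away from zero and infinity.

No reduction is possible if the design is orthogonal, or if $X_n'X_n/n$ has a limit outside an algebraic set of measure zero. Every design requires at least $\lceil m/2\rceil+1$ sums of squares. The constant $\frac12$ is sharp: for limiting designs made of mutually orthogonal pairs with a fixed nonzero rational squared correlation, we construct a strongly consistent rule which uses $m/2+o(m)$.

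*Some key words:* Adaptive search; Knock-one-out rule; Linear regression; Lower bound; Query complexity; Variable selection.

## 1. INTRODUCTION

Let the observations follow the linear model

$$Y_n=X_n\beta+E_n,\tag{1·1}$$

where $\beta\in\mathbb R^m$, the rows of $X_n$ are the first $n$ terms of a fixed sequence $x^{(1)},x^{(2)},\ldots$, and $E_n=(\varepsilon_1,\ldots,\varepsilon_n)'$. Throughout, the errors are independent and identically distributed with mean zero and unknown variance $\sigma^2\in(0,\infty)$. We also assume throughout that $G_n=X_n'X_n/n$ satisfies

$$a_1I_m\le G_n\le a_2I_m\tag{1·2}$$

for all large $n$, where $a_1,a_2$ are positive constants. A model is a subset $j$ of $J=\{1,\ldots,m\}$, and $S_j$ is its residual sum of squares. The true model $j_0$ is the support of $\beta$.

A *rule* fits models one after another, learning the exact value of $S_j$ when it fits $j$. After $N_n$ fits it selects a model $\hat j_n$. Its decisions are measurable functions of the design, the values already learned and independent random numbers. We call a rule *consistent* if, under normal errors, $\mathrm{pr}(\hat j_n=j_0)\to1$ for every $(\sigma^2,\beta)$. We call it *strongly consistent* if, for every $\beta$ and every error distribution as above, almost surely $\hat j_n=j_0$ for all large $n$.

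Some established procedures use the following numbers of fits.

| Procedure | Fits | Source |
|---|---|---|
| Penalized search of all subsets | $2^m$ | Schwarz (1978), Nishii (1984) |
| Ordering by $t$ statistics, then a nested search | at most $2m$ | Zheng & Loh (1995) |
| Comparison of each $S_{J\setminus\{i\}}$ with $S_J$ | $m+1$ | Rao & Wu (1989, § 4) |

The last method also appears, for other multivariate problems, in Nishii, Bai & Krishnaiah (1988). It is now called the knock-one-out rule, and has been extended to high dimensions by Oda & Yanagihara (2020) and Bai et al. (2023). We know of no earlier result on whether $m+1$ is the least possible number.

There are $m+1$ unknown parameters, but counting unknowns proves nothing about adaptive nonlinear measurements. Krieg, Novak & Ullrich (2024) recover any vector in $\mathbb R^m$, to any given accuracy, from $\lceil\log_2m\rceil+1$ adaptive continuous measurements. The counting bounds of coin weighing, for which see Bshouty (2009), do not apply either, since here the unknowns and the answers are real numbers.

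In this paper we study the least number $q^*$ such that some consistent rule always has $N_n\le q^*$. We prove that, under (1·2),

$$\lceil m/2\rceil+1\le q^*\le m+1.\tag{1·3}$$

The upper value is exact for almost every limit of $G_n$, and for orthogonal designs; see Theorems 3·1 and 4·2. The lower bound, Theorem 4·1, is attained to first order in $m$ by the paired designs of Theorem 5·1. For almost every limit of $G_n$ we also treat true models of size $s$. At least $s+1$ fits are required on an open set of such parameters, whereas one strongly consistent rule eventually uses at most $s+4$ at almost all of them, whatever the value of $m$.

## 2. PRELIMINARIES

Let $\mathbb R^j$ be the space of vectors vanishing outside $j$, and put $\Theta_j=(0,\infty)\times\mathbb R^j$. Write $\theta=(\tau,\beta)$ with $\tau=\sigma^2$, and $\hat\theta_n=(S_J/n,\hat\beta_n)$, where $\hat\beta_n$ is the least-squares estimator in the full model.

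For a positive definite matrix $\Sigma$, let $Q_j(\Sigma)$ be the inverse of its principal submatrix on $J\setminus j$, bordered by zeros to size $m\times m$. The usual formula for the extra sum of squares is

$$S_j/n=F_{n,j}(\hat\theta_n),\qquad F_{n,j}(\theta)=\tau+\beta'Q_j(G_n^{-1})\beta.\tag{2·1}$$

We say that a rule *requires more than $q$ fits in model $j$* if there is a nonempty bounded open subset $U$ of $\Theta_j$, all of whose points have true model $j$, such that under normal errors

$$\liminf_{n\to\infty}\int_U\mathrm{pr}_\theta(N_n\le q)\,d\theta=0.\tag{2·2}$$

By Fatou's lemma, for almost every $\theta\in U$ we then have $N_n>q$ infinitely often, almost surely.

Fix a subsequence of sample sizes and a point $\theta^*$ with true model $j$. A list $L=(j_1,\ldots,j_q)$ of models, with repetitions allowed, is *blind* at $\theta^*$ if there are an index $k\in j$, an open set $O\subset\Theta_J$ and smooth vector fields $V_n,V$ on $O$ such that, for large $n$ in the subsequence:

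(i) $F_{n,j_1},\ldots,F_{n,j_q}$ are constant on the integral curves of $V_n$;

(ii) the $\beta_k$-component of $V_n$ is one, and its $\beta_i$-components for $i\notin j$ are zero;

(iii) $V_n\to V$ locally uniformly, together with first derivatives;

(iv) the integral curve of $V$ through $\theta^*$ reaches the hyperplane $\beta_k=0$ within $O$.

The first lemma will give our lower bounds, and the second our upper bounds.

**LEMMA 1.** *If, along one subsequence, every list of length $q$ is blind at the same point $\theta^*$ with true model $j$, then every consistent rule requires more than $q$ fits in model $j$.*

*Proof.* Fix $M\ge1$, put $d=m-|j|$, and let
$$A_{n,j}=\{\theta:|\beta_i|\le Mn^{-1/2}\text{ for all }i\notin j\}.$$
Positive constants $c,C$ may depend on $M$ but not on $n$. For an open subset $U$ of $\Theta_j$ with compact closure in $\Theta_j$, let $f_{n,U}$ be the integral over $\theta\in U$ of the density of $\hat\theta_n$. Let $B'\subset\Theta_J$ be any compact set whose coordinate projection on $\Theta_j$ lies in $U$. Then, for large $n$,

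$$f_{n,U}\le Cn^{d/2}\ \text{ everywhere},\qquad f_{n,U}\ge cn^{d/2}\ \text{ on }B'\cap A_{n,j}.\tag{2·3}$$

To see this, write the density at $(t,b)$ as a product of three factors. The first is the marginal density of the components of $\hat\beta_n$ outside $j$. It is free of $\beta\in\mathbb R^j$, is $O(n^{d/2})$, and has exactly that order on $A_{n,j}$. The second is the conditional density of the other components. As a function of $\beta\in\mathbb R^j$, this is a normal density with covariance matrix $O(n^{-1})$, whose centre is within $O(n^{-1/2})$ of $b$ when $(t,b)\in A_{n,j}$. The third is $\tau^{-1}h_n(t/\tau)$, where $h_n$ is the density of $\chi^2_{n-m}/n$. Its integral over $\tau$ is $n/(n-m-2)$, and its mass concentrates at $\tau/t=1$. Integration over $\beta$ and then over $\tau$ gives (2·3).

Now take a list $L$ of length at most $q$. It is blind, being part of a list of length $q$. Let $\psi_n(\hat\theta_n)$ be the probability, given the data, that the rule fits exactly $L$ and selects $j$. By (2·1) and (i), $\psi_n$ is constant on the integral curves of $V_n$.

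By (iii), (iv) and continuous dependence for differential equations, there are a closed ball $B$ centred at $\theta^*$ and a compact set $B'\subset O$ with the following property. For large $n$, the curve of $V_n$ from each point of $B$ runs within $B'$ through all the levels $|\beta_k|\le n^{-1/2}$. The flow maps each section of $B$ with fixed $\beta_k$ injectively into each of these levels. Its Jacobian is bounded below, by Liouville's formula, and it preserves $A_{n,j}$, by (ii). Integrating over the sections and averaging over the levels, we obtain

$$\int_{B\cap A_{n,j}}\psi_n\le Cn^{1/2}\int_{B'\cap A_{n,j\setminus\{k\}}}\psi_n.\tag{2·4}$$

As there are finitely many lists, one ball $B$ serves for all. Let $U$ be a small neighbourhood of $\theta^*$ in $\Theta_j$, with closure in the interior of $B$. Let $U'$ be a relatively compact open subset of $\Theta_{j\setminus\{k\}}$ containing the projection of $B'$. The upper bound (2·3) for $j$, then (2·4), then the lower bound (2·3) for $j\setminus\{k\}$, give

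$$\int_{B\cap A_{n,j}}\psi_nf_{n,U}\le C\int\psi_nf_{n,U'}\le C\int_{U'}\mathrm{pr}_\theta(\hat j_n=j)\,d\theta\to0.$$

The limit follows from consistency and dominated convergence, since $j$ is not the true model anywhere in $U'$.

Sum over the lists. On $U$ we have $\mathrm{pr}_\theta(\hat j_n\ne j)\to0$ and $\mathrm{pr}_\theta(\hat\theta_n\notin B)\to0$. Also $\mathrm{pr}_\theta(\hat\theta_n\notin A_{n,j})=O(M^{-2})$ uniformly, by Chebyshev's inequality. Letting $M\to\infty$ proves (2·2). □

Suppose next that $G_n\to G$, and put

$$R_j=\beta'Q_j(G^{-1})\beta=\min_{b\in\mathbb R^j}(\beta-b)'G(\beta-b).$$

A *scheme* is a finite decision tree which reads values $R_j$, branches according as polynomials in the values read are negative, zero or positive, and returns the support of every $\beta\in\mathbb R^m$.

**LEMMA 2.** *Suppose that $G_n\to G$ and that a scheme reads $q(\beta)$ values at $\beta$. Then there is a strongly consistent rule such that $N_n\le1+\max_bq(b)$ always, and almost surely $N_n\le1+q(\beta)$ for all large $n$.*

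*Proof.* By (1·2), $\sum_i i^{-3/2}\|x^{(i)}\|^2<\infty$. Kolmogorov's convergence theorem and Kronecker's lemma give $X_n'E_n=o(n^{3/4})$, so that almost surely

$$\hat\beta_n-\beta=o(n^{-1/4}).\tag{2·5}$$

Hence $(S_j-S_J)/n=R_j+O(\eta_n)$, where $\eta_n=\|G_n-G\|+n^{-1/4}$. Fit $J$, and run the scheme on these estimates, treating a polynomial as zero if its absolute value is at most $\eta_n^{1/2}$. Stop with an arbitrary model on entering a branch which no $\beta$ can reach. Since polynomials are locally Lipschitz and the tree is finite, every branching is correct for all large $n$. □

Relation (2·5) does not need $G_n$ to converge. It shows that $S_{J\setminus\{i\}}-S_J$ is $o(n^{1/2})$ if $\beta_i=0$, and of order $n$ otherwise. Thus Rao & Wu's rule with threshold $n^{3/4}$ is strongly consistent under our assumptions, which gives the upper bound in (1·3).

## 3. GENERIC DESIGNS

Fix a nonempty list $L=(j_1,\ldots,j_q)$, and write $Q_s=Q_{j_s}(\Sigma)$ and $p_s=Q_s\beta$. For $K\subset J$, let $M_K(\beta,\Sigma)$ be the $q\times(|K|+1)$ matrix with rows $(1,p_{s,K}')$, where the subscript $K$ selects components. Apart from factors of two, this is the Jacobian of the functions $\tau+\beta'Q_s\beta$ with respect to $(\tau,\beta_K)$.

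Call $K$ *deficient* for $L$ if $\operatorname{rank}M_K\le|K|$ for all $\Sigma$ and all $\beta\in\mathbb R^K$. The main step is to show that deficiency persists when the other coefficients are nonzero. Differentiating a linear dependence at a point of maximal rank is a familiar device (Flanders, 1962; Connelly, 2005). We combine it with the fact that, in any symmetric direction $\Gamma$, all the matrices $Q_s$ satisfy the same differential equation in $\Sigma$:

$$\partial_\Gamma Q_s=-Q_s\Gamma Q_s.\tag{3·1}$$

**LEMMA 3.** *If $K$ is deficient, then $\operatorname{rank}M_K\le|K|$ for all $\Sigma$ and all $\beta\in\mathbb R^m$.*

*Proof.* A dependence among columns survives the addition of more columns, so we may assume that no proper subset of $K$ is deficient. Let $Z=\{(\beta,\Sigma):\beta\in\mathbb R^K\}$. Choose $\zeta\in Z$ at which every minor of $M_K$ that does not vanish identically on $Z$ is nonzero.

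At $\zeta$, the matrix $M_K$ has a nonzero null vector, whereas each $M_{K\setminus\{i\}}$ $(i\in K)$ has full column rank. Hence there is $v^0\in\mathbb R^K$, with $v_i^0\ne0$ for all $i\in K$, such that the value of $p_s'v^0$ at $\zeta$ does not depend on $s$.

Any $|K|+1$ rows are dependent at $\zeta$. It therefore suffices to take a minimal set of rows dependent at $\zeta$, say rows $1,\ldots,r$, and prove it dependent everywhere. Here $r\ge2$. If $K\subset j_s$ for all $s\le r$, these rows all equal $(1,0,\ldots,0)$ everywhere. We may thus assume that $K\not\subset j_1$, so that

$$(v^0)'Q_1v^0>0.\tag{3·2}$$

Choose $K_0\subset K$ such that the first $r-1$ rows of $M_{K_0}$ form a nonsingular square matrix at $\zeta$. All functions below are analytic in $(\beta,\Sigma)$ near $\zeta$, and sums over $s$ run from $1$ to $r$. There are unique functions $\omega_1,\ldots,\omega_r$ with
$$\omega_r=1,\qquad\sum\omega_s=0,\qquad\sum\omega_sp_{s,K_0}=0.$$
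Put $W=\sum\omega_sQ_s$ and $g=\sum\omega_sp_s$. By the choice of $\zeta$, the $r$ rows are dependent throughout $Z$, so $g_K=0$ on $Z$. By minimality, no $\omega_s$ vanishes at $\zeta$. We shall show that $g_K$ vanishes on $Z$ to every order.

Given $h\ge1$, write $f\equiv0$ if the expansion of $f$ in powers of the variables $\beta_l$ $(l\notin K)$ has no terms of degree below $h$. This relation is preserved under multiplication by analytic functions, and under differentiation with respect to $\Sigma$ or to $\beta_i$ $(i\in K)$. We know that $g_K\equiv0$ for $h=1$. Assume that it holds for a given $h$.

The nonsingularity which defines $K_0$ has two consequences. First, for any analytic vector $\lambda$,

$$\sum\lambda_s\equiv0,\quad\sum\lambda_sp_{s,K}\equiv0\quad\Longrightarrow\quad\lambda\equiv\lambda_r\omega.\tag{3·3}$$

Secondly, let $\mathcal N$ be the set of analytic $\mathbb R^K$-valued functions $z$ such that $p_1'z\equiv\cdots\equiv p_r'z$. The components of such a $z$ in $K\setminus K_0$ can be prescribed freely. Indeed, the equations $p_1'z=\cdots=p_{r-1}'z$ then determine the others, and $g_K\equiv0$ supplies the last congruence. In particular, there is $v\in\mathcal N$ with $v(\zeta)=v^0$.

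Write $\kappa(z)=p_1'z$ and $c(z,y)=z'Q_1y$. For $z\in\mathcal N$ and any first-order derivative $\partial$, the identity $\sum\partial\omega_s=0$ gives

$$z'\partial g\equiv\sum\omega_sz'\partial p_s.\tag{3·4}$$

For derivatives with respect to $\beta_i$ $(i\in K)$ or $\Sigma$, the left side is congruent to zero. These two choices give, using (3·1),

$$(Wz)_K\equiv0,\qquad\sum\omega_sz'Q_s\Gamma p_s\equiv0.\tag{3·5}$$

By linearity, $\Gamma$ may be any analytic symmetric matrix. Take $\Gamma=ye_l'+e_ly'$, where $y\in\mathcal N$ and $e_l$ runs through all $m$ coordinate vectors. Then

$$\sum\omega_s(z'Q_sy)p_s+\kappa(y)Wz\equiv0.$$

By this and the first part of (3·5), we may apply (3·3) to $\lambda_s=\omega_sz'Q_sy$. Since no $\omega_s$ vanishes at $\zeta$, we obtain, for all $y,z\in\mathcal N$,

$$z'Q_sy\equiv c(z,y)\quad(1\le s\le r),\qquad c(z,y)g+\kappa(y)Wz\equiv0.\tag{3·6}$$

For $z\in\mathcal N$ let $\partial_z=\sum_{i\in K}z_i\,\partial/\partial\beta_i$. We have $\partial_zg=\sum(\partial_z\omega_s)p_s+Wz$. Taking components in $K$, and using (3·5), (3·3) and $\partial_z\omega_r=0$, we find that $\partial_z\omega\equiv0$. Therefore

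$$\partial_zW\equiv0,\qquad\partial_zg\equiv Wz.\tag{3·7}$$

Put $u=\partial_vv$. Applying $\partial_v$ to $p_s'v\equiv p_1'v$, and using the first part of (3·6), shows that $u\in\mathcal N$. Now apply $\partial_v$ to the second part of (3·6) with $y=z=v$. By (3·7),

$$2c(v,u)g+\{2c(v,v)+\kappa(u)\}Wv+\kappa(v)Wu\equiv0.$$

Subtracting the cases $(z,y)=(v,u)$ and $(u,v)$ of (3·6) leaves $2c(v,v)Wv\equiv0$. By (3·2), $Wv\equiv0$. Then (3·6) gives $g\equiv0$ in all $m$ components, and (3·7) gives $Wz\equiv0$ for every $z\in\mathcal N$.

Return to (3·4) with $\partial=\partial/\partial\beta_l$, where $l\notin K$. It now gives $z'\partial g\equiv(Wz)_l\equiv0$. Since $g_{K_0}=0$, and the components of $z$ in $K\setminus K_0$ are arbitrary, $\partial g_K/\partial\beta_l\equiv0$ for every $l\notin K$. Hence $g_K$ has no terms of degree $h$, and the induction is complete.

It follows that $g_K=0$ near $\zeta$. All minors of order $r$ formed from our $r$ rows vanish on an open set and, being rational functions, vanish everywhere. □

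Consider each list $L$ of length at most $m$ and each $K$ which is not deficient for it. Choose a minor $\Delta_{L,K}$ of $M_K$ of order $|K|+1$, and a point $b\in\mathbb R^K$, such that $\Delta_{L,K}(b,G^{-1})$ is a nonzero rational function of $G$. Let $\mathcal G$ be the set of positive definite $G$ at which none of these finitely many functions vanishes. Its complement among positive definite matrices lies in the zero set of a nonzero polynomial.

**THEOREM 3·1.** *Suppose that (1·2) holds and that $G_n$ has a limit point in $\mathcal G$. Then every consistent rule requires more than $|j|$ fits in each nonempty model $j$. In particular, $q^*=m+1$.*

*Proof.* Pass to a subsequence on which $G_n\to G\in\mathcal G$, and relabel so that $j=\{1,\ldots,q\}$. For a list $L$ of length $q$, the set $j$ is deficient, since $M_j$ has only $q$ rows. The empty set is not deficient. Let $k=k(L)$ be the least index for which $\{1,\ldots,k\}$ is deficient, and put $\Delta_L=\Delta_{L,\{1,\ldots,k-1\}}$.

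Wherever $\Delta_L(\beta,\Sigma)\ne0$, Lemma 3 shows that $M_{\{1,\ldots,k\}}$ has a unique null vector of the form $(v_0,\ldots,v_{k-1},1)$. By Cramer's rule it is smooth in $(\beta,\Sigma)$. Let $V_n$ and $V$ be the field
$$(2v_0,v_1,\ldots,v_{k-1},1,0,\ldots,0)$$
evaluated at $\Sigma=G_n^{-1}$ and $\Sigma=G^{-1}$, respectively. Conditions (i)–(iii) hold on any relatively compact open subset of $\{\theta:\Delta_L(\beta,G^{-1})\ne0\}$. It remains to find one point at which (iv) holds for all lists.

Choose $b_1,\ldots,b_q$ successively, keeping them algebraically independent over the field generated by the entries of $G$. This excludes only countably many values at each step. Write $\theta^k=(1,b_1,\ldots,b_k,0,\ldots,0)$. If $k(L)=k$, the definition of $\mathcal G$ and algebraic independence show that $\Delta_L(\cdot,G^{-1})$ is nonzero at $\theta^{k-1}$. The field $V$ is therefore smooth near that point, and crosses the hyperplane $\beta_k=0$ there. Hence $\theta^{k-1}$ has an open neighbourhood $O_k$ at every point of which (iv) holds for all lists with $k(L)=k$.

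Take $b_k$ so small that $\theta^k$, like $\theta^{k-1}$, lies in $O_1\cap\cdots\cap O_k$. Then every list is blind at $\theta^q$, and Lemma 1 applies. □

The next theorem matches this bound to within three fits at almost every parameter value. Its stopping criterion adapts an idea of sequential compressed sensing (Malioutov, Sanghavi & Willsky, 2010).

**THEOREM 3·2.** *For almost every positive definite $G$, if $G_n\to G$ then there is a strongly consistent rule with the following property. For each model $j$ and Lebesgue-almost every $\beta\in\mathbb R^j$, almost surely $N_n\le|j|+4$ for all large $n$.*

*Proof.* We construct a scheme. Read $R_\emptyset$, and at step $t=1,\ldots,m$ read $R_{\{t\}}$. With $y=G\beta$, this reveals $y_t^2=G_{tt}(R_\emptyset-R_{\{t\}})$. Write $[t]=\{1,\ldots,t\}$, and say that a model $j$ of size $t-1$ *matches* at step $t$ if

$$\prod_D\det(G_{[t],j}:Dy_{[t]})=0,\tag{3·8}$$

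where $D$ runs through the diagonal sign matrices. The product is even in each $y_i$, so it is a polynomial in the values read. Unless it is $J$, the true model matches at step $|j_0|+1$.

At the first step with a match, take a matching $j$ and read $R_j$. If $R_j=0$, return $j$. This is correct, because then $j_0\subset j$, and a smaller true model would have matched earlier. If $R_j\ne0$, find the support by reading every $R_{J\setminus\{i\}}$. If no step gives a match, return $J$.

For $l\notin j$, the determinant $\det(G_{[t],j}:DG_{[t],l})$ is a nonzero polynomial in the symmetric matrix $G$. Indeed, the entry $G_{ll}$ if $l\le t$, or $G_{1l}$ if $l>t$, occurs in just one position. Its cofactor is, up to sign, a minor of $G$, and no minor vanishes at the Hilbert matrix. For almost every $G$, all these determinants are therefore nonzero.

If $|j|\le|j_0|$ and $j\ne j_0$, there is an index $l\in j_0\setminus j$. Each factor of (3·8) is then a nonzero linear function of $\beta\in\mathbb R^{j_0}$. Thus, for almost every such $\beta$, no false match is met and at most $|j_0|+3$ values are read. Apply Lemma 2. □

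## 4. THE GENERAL CASE

We now allow any design satisfying (1·2), convergent or not.

**THEOREM 4·1.** *Under (1·2), every consistent rule requires more than $\lceil m/2\rceil$ fits in the full model $J$.*

*Proof.* Pass to a subsequence on which $G_n$ converges. Fix a list of length $q=\lceil m/2\rceil$, and write $Q_{n,s}=Q_{j_s}(G_n^{-1})$. Let $D_n(\beta)$ be the matrix with rows $\beta'(Q_{n,s}-Q_{n,1})$ $(2\le s\le q)$. On a further subsequence, its maximal rank over $\beta$ is a constant $r\le q-1$, attained by a fixed set of $r$ rows.

For $I\subset J$ with $|I|=r$, let $\Delta_{n,I}(\beta)$ be the minor on these rows and the columns $I$, an empty minor being one. Divide all these minors by the largest absolute value of any of their coefficients. On a further subsequence they converge to polynomials $\Delta_I$, not all zero. As there are finitely many lists, one subsequence serves for all. Define

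$$P_I(\beta)=\Delta_I(\beta)\prod_{i\in I}\beta_i.\tag{4·1}$$

Each $P_I$ is homogeneous of degree $2r<m$.

Put $b_i=\epsilon^{(2m)^i}$, where $\epsilon>0$ is small. Distinct monomials of degree below $2m$ take at $b$ values which are distinct integer powers of $\epsilon$. Among all monomials occurring in any of the polynomials (4·1), let $\beta^\alpha$ be the largest at $b$, and fix $I$ such that it occurs in $P_I$. Its degree is below $m$, so it omits some variable $\beta_k$. By (4·1), $k\notin I$.

Let
$$O=\{\theta:\tfrac12<\tau<2,\ |\beta_k|<2b_k,\ \tfrac12b_i<\beta_i<2b_i\ (i\ne k)\}.$$
On $O$, the monomial $\beta^\alpha$ has exact order $b^\alpha$, and every other monomial in (4·1) is $O(\epsilon b^\alpha)$. Hence $|P_I|\ge cb^\alpha$ on $O$ for small $\epsilon$, with $c>0$ independent of $\epsilon$. For each such $\epsilon$, the minor $\Delta_{n,I}$ is bounded away from zero on $O$ when $n$ is large.

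The chosen rows then span the row space of $D_n(\beta)$. There is thus a unique vector $v_n(\beta)$, supported on $I\cup\{k\}$, with $k$th component one and $D_nv_n=0$. Put
$$V_n=(-2\beta'Q_{n,1}v_n,\ v_n).$$
By Cramer's rule $v_n$ converges to a field $v$, and (i)–(iii) hold. For $i\in I$, writing $I'=(I\setminus\{i\})\cup\{k\}$, we have

$$\frac{b_k|v_i|}{\beta_i}=\frac{b_k|\Delta_{I'}|}{\beta_i|\Delta_I|}=\frac{b_k\,|P_{I'}/\beta_k|}{|P_I|}=O(\epsilon)\quad\text{on }O.\tag{4·2}$$

The last step holds because every monomial of $P_{I'}$ contains $\beta_k$, and so differs from $\beta^\alpha$.

Follow the limiting field from $\theta^*=(1,b)$ while $\beta_k$ decreases from $b_k$ to zero. By (4·2), each other coordinate $\beta_i$ changes by $O(\epsilon b_i)$. Since $\tau+\beta'(\lim Q_{n,1})\beta$ is constant, $\tau=1+O(\epsilon)$. For small $\epsilon$ the curve therefore stays in $O$, and (iv) holds. One value of $\epsilon$ serves for all lists, and Lemma 1 completes the proof. □

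**THEOREM 4·2.** *If (1·2) holds and $G_n$ is diagonal for infinitely many $n$, every consistent rule requires more than $m$ fits in the full model. Thus $q^*=m+1$.*

*Proof.* Repeat the preceding proof with $q=m$, on a subsequence where $G_n$ is diagonal. Column $i$ of $D_n(\beta)$ is now $\beta_i$ times a constant vector, so $P_I$ is a constant multiple of $\prod_{i\in I}\beta_i^2$. Since $|I|=r<m$, the monomial $\beta^\alpha$ has degree below $2m$ and again omits a variable. The rest of the argument is unchanged. □

## 5. DESIGNS WHICH NEED HALF AS MANY FITS

Let $m$ be even. Call a positive definite matrix $G$ *paired* if it is block diagonal with $2\times2$ blocks, each having the same squared correlation $G_{12}^2/(G_{11}G_{22})=\rho^2$. For example, take $m/2$ strata, each with its own intercept and treatment indicator, and treat half the units in each stratum. Then $\rho^2=\frac12$.

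**THEOREM 5·1.** *Fix a rational number $\rho^2\in(0,1)$. There are integers $q_m=m/2+o(m)$ such that, whenever $m$ is even and $G_n$ converges to a paired matrix with squared correlation $\rho^2$, some strongly consistent rule always has $N_n\le q_m$.*

Rescale the regressors so that each block has diagonal entries one and off-diagonal entries $\rho$. Let $u_i,v_i$ be the coefficients of pair $i$. Then $R_j$ is a sum over pairs. Pair $i$ contributes zero if $j$ contains both its members. If $j$ omits only the first, only the second, or both, it contributes, respectively,

$$A_i=(1-\rho^2)u_i^2,\qquad B_i=(1-\rho^2)v_i^2,\qquad C_i=u_i^2+2\rho u_iv_i+v_i^2.$$

A *question* asks for the value of an integer linear combination of these quantities. If $\nu$ is the denominator of $\rho^2$, one such combination is

$$w_i=\nu\{(1-\rho^2)C_i-A_i-B_i\}=2\nu\rho(1-\rho^2)u_iv_i.\tag{5·1}$$

If $w_i\ne0$, both coefficients are nonzero. If $w_i=0$, the sign of $A_i-B_i$ determines the support of the pair. We first show that little more than one question per pair suffices, although we do not know in advance which case holds. We then show that a question costs little more than one fit.

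Fix an integer $h\ge1$. For a matrix $H$, let $H_t$ consist of its first $t$ rows. The following lemma is a real analogue of the list-decoding property of generic linear codes; compare Brakensiek, Gopi & Makam (2023).

**LEMMA 4.** *There is an integer matrix $H$ of size $(h^3+h^2)\times h^3$ with the following property. There are no vectors $w,w^0,\ldots,w^h$ and integers $t_l\le h^3+h^2$ such that the differences $w^l-w$ are linearly independent, each $w^l$ has at most $t_l-h^2$ nonzero entries, and $H_{t_l}(w^l-w)=0$ for $0\le l\le h$.*

*Proof.* Fix the $t_l$ and the supports of the $w^l$; there are finitely many choices. The vectors range over a set of dimension at most
$$h^3+\sum_l(t_l-h^2)=\sum_lt_l-h^2.$$
For each choice of vectors with independent differences, the equations impose $\sum_lt_l$ independent linear conditions on $H$. The solutions $(w,w^0,\ldots,w^h,H)$ therefore form a semialgebraic set of dimension less than the number of entries of $H$.

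Projection does not increase the dimension of a semialgebraic set, and such a set has the same dimension as its Zariski closure (Bochnak, Coste & Roy, 1998, § 2·8). The unsuitable matrices thus lie in the zero set of a nonzero polynomial, which cannot contain all integer matrices. □

**LEMMA 5.** *The support of any $h^3$ pairs can be found with at most $h^3+6h^2$ questions, by a finite decision tree which branches on the signs of linear functions of the answers.*

*Proof.* Let $w$ be the vector with entries (5·1), and take $H$ from Lemma 4. At each stage we know $H_tw$, and some pairs are *settled*, meaning that their supports and their values $w_i$ are known. Initially $t=0$ and no pair is settled.

A set $K$ of pairs is a *candidate* if $|K|\le t-h^2$ and some vector $\tilde w$ supported in $K$ satisfies $H_t\tilde w=H_tw$ and agrees with $w$ at all settled pairs. This is decided by the vanishing of finitely many linear functions of the answers. Proceed as follows.

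*Step 1.* While there is no candidate, increase $t$ by one and ask for the new entry of $H_tw$.

*Step 2.* Choose a candidate $K$ of least size. Divide the unsettled pairs outside $K$ into batches of $h$, the last possibly smaller. For each batch in turn, ask for every $A_i-B_i$. Then ask for $\sum\min(A_i,B_i)$ over the batch; this is a single question, since the smaller terms are now identified.

If the sum is zero, the batch *passes*. All its $w_i$ are zero, and its pairs are settled. Otherwise the batch *fails*. In that case settle its pairs by asking for each $w_i$, and return to Step 1.

*Step 3.* If all batches pass, or there are none, stop.

On stopping, $w$ vanishes outside $K$. Its support was therefore a candidate when $K$ was chosen, and by minimality equals $K$. Every pair in $K$ thus has two nonzero coefficients, and every other pair is settled.

To count the questions, let $w$ have $s$ nonzero entries. Once $t=s+h^2$, its support is always a candidate. So Step 1 uses at most $s+h^2$ questions in all.

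A failed batch contains a pair $i$ with $w_i\ne0=\tilde w_i$, where $\tilde w$ is a vector belonging to the current candidate. The vectors of all later candidates agree with $w$ at $i$. The differences $\tilde w-w$ at successive failures are therefore linearly independent. By Lemma 4 there are at most $h$ failures, each costing at most $2h+1$ questions.

The batches which pass are disjoint and contain at most $h^3-s$ pairs. There are at most $h^2+1$ of them, because the procedure stops after a short batch passes. The total is at most
$$(s+h^2)+h(2h+1)+(h^3-s)+(h^2+1)\le h^3+6h^2.\qquad\square$$

The last lemma adapts the alternating sums used by Lindström (1971) in coin weighing.

**LEMMA 6.** *Fix an integer $M\ge1$. Suppose that each of $g$ disjoint groups of pairs has one question about its own pairs, with coefficients at most $M$ in absolute value. Then all $g$ answers are linear combinations of at most $g+o(g)$ values $R_j$, uniformly over the questions as $g\to\infty$.*

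*Proof.* Choose $d$ with $2^{d-1}\ge3M$, and the least $p$ with $\binom pd\ge g$. Give the groups distinct labels $T_1,\ldots,T_g$, each a $d$-element subset of $\{1,\ldots,p\}$.

Suppose that pair $i$ enters the question of group $a$ through $\alpha_1A_i+\alpha_2B_i+\alpha_3C_i$. Assign to each $T\subset T_a$ one of the four symbols $0,A_i,B_i,C_i$, denoted by $f_i(T)$, so that

$$\sum_{T\subset T_a}(-1)^{|T|}f_i(T)=\alpha_1A_i+\alpha_2B_i+\alpha_3C_i.\tag{5·2}$$

This is possible because there are at least $3M$ subsets of each parity. We assign $A_i$ to $|\alpha_1|$ subsets of the required parity, do likewise for $B_i$ and $C_i$, and assign zero to the rest.

For $T\subset\{1,\ldots,p\}$, let $j(T)$ be the model in which each pair $i$ of each group $b$ contributes $f_i(T\cap T_b)$. Pairs in no group are retained. Consider
$$\sum_{T\subset T_a}(-1)^{|T|}R_{j(T)}.$$
If $b\ne a$, there is an element of $T_a\setminus T_b$. Adding it to or removing it from $T$ changes the sign but not the contribution of group $b$, so these contributions cancel. By (5·2), the sum is the answer for group $a$.

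The sets $T$ used are the $g$ labels and at most $\sum_{i<d}\binom pi=O(g^{1-1/d})$ smaller sets. □

*Proof of Theorem 5·1.* Fix $h$, and form $g=\lfloor m/(2h^3)\rfloor$ groups of $h^3$ pairs. Fewer than $2h^3$ regressors remain; decide each of them by reading $R_{J\setminus\{i\}}$.

Run the procedure of Lemma 5 in all groups simultaneously, one question per group in each round. A group which has finished asks the zero question. The coefficients are bounded in terms of $h$ and $\rho^2$ alone, so Lemma 6 applies to each round. This defines a scheme, and Lemma 2 gives a strongly consistent rule with

$$N_n\le1+2h^3+(h^3+6h^2)\{g+o(g)\}\le\Big(\frac12+\frac3h\Big)m+o(m).$$

This holds for every fixed $h$. Choosing the best $h$ for each $m$ proves the theorem. □

## 6. SOME COMMENTS ON THE BOUNDS

By Theorems 4·1 and 5·1, the minimum of $q^*/m$ over designs satisfying (1·2) tends to $\frac12$ as $m\to\infty$ through even values. The designs which attain this limit may be arbitrarily well conditioned, since $\rho^2$ may be any small positive rational number. Exactly orthogonal designs nevertheless require all $m+1$ fits.

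The lower bounds depend on sums of squares being quadratic. If arbitrary polynomials in $\beta$ could be read, bisection among the elementary symmetric functions of $\beta_1^2,\ldots,\beta_m^2$ would find the size $s$ of the support. The ratio of $\sum_{|j|=s}c_j\prod_{i\in j}\beta_i^2$, with distinct constants $c_j$, to the $s$th symmetric function would then identify it. This takes only $\log_2m+O(1)$ readings.

Our bounds measure the information carried by residual sums of squares, and not the arithmetic needed to obtain them. They do not apply to procedures which also use estimated coefficients, individual residuals, or fits to other sample sizes. The rules of Theorems 3·2 and 5·1 are intended to show that the bounds are sharp, and we make no claim for their performance at moderate $m$ or $n$. We have not determined the best order of the remainder in Theorem 5·1, or the smallest $m$ for which some design has $q^*\le m$.
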